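# Improved Competitive Ratios for Dynamic Transaction Scheduling in Blockchain Sharding

Claude

*Autonomous unpublished manuscript*

## Abstract

A sharded blockchain splits its accounts among $s$ shards that work in parallel. We consider transactions that arrive online. Each accesses at most $k$ shards, all within an unknown distance $d$ of the shard where it originates. Let $\kappa=\min\{k,\sqrt s\}$. Adhikari, Busch and Popovic (DISC 2025) obtained competitive ratios for latency of $O(d\kappa\log^2 s)$ in the stateless model and $O(\kappa\log s+\log^2 s)$ in the stateful model.

We improve both bounds for synchronous systems with a common clock, in which the shard graph and $k$ are known. In the stateless model we obtain $O(d\kappa+\log^* s)$. In the stateful model, with polynomial-time computation, we obtain $O(\kappa+\log^2 s)$ for all $k$, and $O(\log^{2-1/k}s\cdot\log\log s)$ for each fixed $k\ge2$. With unrestricted local computation, we obtain a stateful ratio of $O(\log s)$ for all $k$, against an optimum that obeys the same execution rules. This last bound is tight up to a factor $O(\log\log s)$: every distributed scheduler in the model has worst-case ratio $\Omega(\log s/\log\log s)$, even with randomization and $k=2$.

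## 1 Introduction

Sharding raises the throughput of a blockchain by dividing its nodes into groups, called *shards*, each of which keeps a subset of the accounts. A transaction originates at a *home shard* and accesses accounts at up to $k$ *destination shards*. Transactions with a common destination have to be serialized consistently. Messages between shards take time, as given by a weighted graph $G_s$ of diameter $D$. A scheduler therefore pays both for contention and for distance.

Adhikari, Busch and Popovic [1] studied this problem for transactions that arrive over time. At every moment, they compare the time a scheduler needs to finalize the pending transactions with the optimal time for those transactions alone. They distinguish a *stateless* model, where a leader shard only collects votes, from a *stateful* model, where it collects account states. Their main result is a stateful multi-leader scheduler with ratio
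$$O(\kappa\log s+\log^2 s),\qquad \kappa=\min\{k,\sqrt s\}.$$
They also show that ratio $\kappa^{1-\epsilon}$ is NP-hard to achieve. This leaves two questions. Is the factor $\log s$ on $\kappa$ needed? And for small $k$, where the hardness result says little, is any dependence on $s$ needed? We show that the answers are no and yes.

**Contributions.** As in the performance analysis of [1], the system is synchronous. Our schedulers use a common clock and know $G_s$ and $k$. They do not know the largest home-to-destination distance $d$. They are deterministic once a clustering of $G_s$ has been computed, which takes expected polynomial time.

- **Stateless Scheduling Model.** We obtain ratio $O(d\kappa+\log^* s)$, with local computation polynomial in $s$ and $D$ (Theorem 5.2).

- **Stateful Scheduling Model.** We give three schedulers.
  - *Arbitrary $k$.* A polynomial-time scheduler has ratio $O(\kappa+\log^2 s)$ (Theorem 6.4). For $\kappa\ge\log^2 s$ this is $O(\kappa)$, with no logarithmic overhead.
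  - *Fixed $k\ge 2$.* A polynomial-time scheduler has ratio $O(\log^{2-1/k}s\cdot\log\log s)$ (Theorem 6.5). For transfers between two shards, this lowers $\log^2 s$ to $\log^{3/2}s\cdot\log\log s$.
  - *Unrestricted local computation.* The ratio is $O(\log s)$ for all $k$, against the optimal schedule of the stateful model (Theorem 6.6).

- **Lower Bound.** In both models, every distributed scheduler has worst-case ratio $\Omega(\min\{d,\log s/\log\log s\})$ for $k=2$ (Theorem 7.1). No complexity assumption is needed. Hence Theorem 6.6 is optimal up to a factor $O(\log\log s)$. For fixed $k\ge2$ and $\log^*s\le d\le\log s/\log\log s$, Theorem 5.2 is optimal up to a constant.

- **Safety and Liveness Analysis.** All four schedulers come from one reduction of dynamic scheduling to batch scheduling. The reduction is safe and live, and it loses only a constant factor (Theorem 4.4).

One range is not improved in polynomial time. When $k$ grows with $s$ but is $O(\log s)$, our polynomial-time stateful ratio remains $O(\log^2 s)$.

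**Paper Organization.** Section 2 discusses earlier work and Section 3 fixes the model. Section 4 gives the reduction. Sections 5 and 6 treat the stateless and stateful models. Section 7 proves the lower bound, and Section 8 concludes.

## 2 Related Work

The bounds of [1] are the best we know of for this problem. Table 1 compares them with ours. Batch scheduling for shards was studied in [2]. The papers [3, 4] bound queue sizes and latency under rate-limited adversarial arrivals, which is a different objective.

| Setting | In [1] | This paper |
|---|---|---|
| Stateless | $O(d\kappa\log^2 s)$ | $O(d\kappa+\log^* s)$ |
| Stateful, polynomial time | $O(\kappa\log s+\log^2 s)$ | $O(\kappa+\log^2 s)$ |
| Stateful, polynomial time, fixed $k\ge2$ | $O(\log^2 s)$ | $O(\log^{2-1/k}s\cdot\log\log s)$ |
| Stateful, unrestricted computation | $O(\kappa\log s+\log^2 s)$ | $O(\log s)$ |
| Lower bound | $\kappa^{1-\epsilon}$ is NP-hard | $\Omega(\log s/\log\log s)$, unconditional |

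*Table 1: Competitive ratios of multi-leader schedulers on general shard graphs, under synchronous analysis.*

Busch, Herlihy, Popovic and Sharma [6] turn batch schedulers into dynamic ones for transactional memory. They use geometrically growing levels and lose a polylogarithmic factor. We also use such levels, but arrange them so that their number does not enter the ratio. Separating transactions with more than $\sqrt s$ destinations is taken from [1].

Our clustering starts from the random partitions of [7, 16]. Solving each cluster exactly and running the partitions in turn, as in Theorem 6.6, is the standard use of network decomposition [14].

Petruschka, Petruschka and Tzalik [17] recently converted Ramsey tree covers with $m$ trees into ordinary tree covers with $O(\sqrt m)$ trees; see [8] for lower bounds. The square-root saving for *pairs* of points is therefore theirs, and we claim no novelty for the case $k=2$ of Lemma 6.2. Their theorem also guided the form of that lemma. Scheduling requires sets of $k$ points, so we prove the lemma in full. The proof uses intersecting quorums, in the spirit of Maekawa [15], and superimposed codes [12].

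The lower bound combines two known arguments. One is Linial's indistinguishability of trees from graphs of high girth [13]. The other is the Graham–Kleitman theorem on increasing trails [11], with the token proof attributed to Friedgut in [18].

## 3 Technical Preliminaries

### 3.1 Blockchain Sharding Model

Let $V$ be the set of $s\ge16$ shards. As in [1], consensus inside a shard lets us treat it as one reliable process. Time is discrete, and the shards share a clock.

Distances in $G_s$ form an integer-valued metric $w$. A message from $u$ to $v$ takes $w(u,v)$ time units, and message size is unrestricted. The local computation of a schedule is not charged as latency. We write $B(v,\rho)=\{u:w(u,v)\le\rho\}$ and $[q]=\{1,\dots,q\}$. The symbol $\log$ denotes the logarithm to base 2.

### 3.2 Transactions and Subtransactions

A transaction $T$ has a home shard $h(T)$ and a nonempty set $Q(T)$ of at most $k$ destinations, with one subtransaction for each. Its *reach* is
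$$r(T)=\max\Big\{1,\ \max_{v\in Q(T)}w(h(T),v)\Big\}.$$
Thus $Q(T)$ has diameter at most $2r(T)$. Each home has at most one pending transaction, and arrivals are otherwise arbitrary.

We order transactions by generation time, breaking ties by home shard. A *prefix* of a set of transactions is an initial segment in this order.

For a set $A$, let $d(A)$ be its largest reach. Let $l(A)$ be the largest number of its members that access one shard.

### 3.3 Stateless and Stateful Scheduling Models

We make the timing rules of the two models of [1] explicit.

**Stateful model.** A shard $v$ may *lend* its state to any shard $c$, which acts as a leader. The state arrives after $w(v,c)$ units. When $c$ sends it back, updated and accompanied by the outcomes, the return takes another $w(v,c)$ units. A shard has at most one loan outstanding, but a leader may hold many states.

A leader that has received $T$ and holds the states of all of $Q(T)$ can *decide* $T$ in one unit. This means that it pre-commits or aborts $T$ according to those states. Transactions decided in the same unit must have disjoint destination sets.

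**Stateless model.** A destination that has received a subtransaction validates it in one unit and sends a vote to the leader. It handles no other subtransaction until the decision returns. The leader decides in one unit once it has all votes. For timing purposes, this is a loan that serves a single transaction.

In both models, a shard appends a batch of returned outcomes to its chain in one unit. A transaction is *finalized* once all its destinations have appended its outcome and its home, having received the outcome, has closed it.

Every execution that follows these rules is serializable. Each shard sees its transactions in order of decision time, so that order is consistent with all the local chains.

### 3.4 Conflicts and Competitive Ratio

As in the performance analysis of [1], two transactions *conflict* if they share a destination.

Let $\tau^*(A)$ be the least time in which a centralized schedule in the model at hand finalizes $A$, when $A$ is generated at time 0 and nothing else is present. Deleting transactions from a schedule leaves a valid schedule, so $\tau^*$ is monotone under inclusion. Conflicting transactions need different time units, and information must travel from each home to its destinations. Hence
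$$\tau^*(A)\ge\max\{l(A),d(A)\}.\tag{1}$$
Theorems 5.2, 6.4 and 6.5 use no property of the optimum other than (1), which is also the bound used in [1].

**Definition 3.1 (Competitive ratio [1]).** Let $\mathcal T_t$ be the set of transactions generated at or before time $t$ and not finalized by $t$. Let $t'$ be the time at which the last of them is finalized. The competitive ratio is the supremum of $(t'-t)/\tau^*(\mathcal T_t)$ over all inputs and all $t$ with $\mathcal T_t\neq\emptyset$.

Call $T$ *narrow* if $|Q(T)|\le\sqrt s$, and *wide* otherwise. These are the two *widths*.

**Lemma 3.2.** Let $\nu$ be a nonnegative function on $A$ such that $\kappa\sum_{T\in A:\,v\in Q(T)}\nu(T)\le\Lambda$ for every shard $v$. Then each $T\in A$, together with the members of $A$ of the same width that conflict with it, has total $\nu$-value at most $\Lambda$.

*Proof.* If $T$ is narrow, sum the hypothesis over its at most $\kappa$ destinations. If $T$ is wide, then $\kappa=\sqrt s$. Summing over all shards gives $\sqrt s\cdot\sqrt s\sum_{T'\text{ wide}}\nu(T')\le s\Lambda$. ∎

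## 4 Dynamic Scheduler

A *cost* is a function $\mu$ on finite sets of transactions that is monotone under inclusion and satisfies $\mu(\{T\})\ge r(T)$.

**Definition 4.1 (Batch routine).** A batch routine for $\mu$, with integer constant $\gamma\ge2$, is a distributed procedure. It receives a budget $\theta=4^i$ and a set $A$ of transactions of reach at most $\theta$, each known to its home. The budget and the starting times of its two parts are known to all shards.

*Planning* takes at most $\gamma\theta$ units and makes no loans. It marks a set $R\subseteq A$ as *deferred* and informs the homes, subject to two conditions:

- **(B1)** Either $R=\emptyset$ or $\mu(R)>\theta$.
- **(B2)** Every prefix $A'$ of $A$ with $\mu(A')\le\theta$ is disjoint from $R$.

*Execution* takes at most $\gamma\theta-1$ units and follows the rules of the model. It borrows only states of destinations of $A$. It decides all of $A\setminus R$ and returns all states and outcomes.

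Condition (B2) protects old transactions from later arrivals. Condition (B1) makes the deferred transactions themselves a certificate that a larger budget is needed.

Let $P_i=4\gamma\cdot4^i$. A *level-$i$ period* is an interval $[a,a+P_i)$ with $P_i\mid a$. Its last quarter is a *level-$i$ window*.

Each multiple $a$ of $P_0$ starts a *cohort*. Stage 0 of cohort $a$ is $[a,a+P_0)$. For $i\ge1$, the cohort has a stage $i$ if $P_i\mid a$, namely $[a+P_{i-1},a+P_i)$.

> **Algorithm 1: Dynamic Scheduler**
>
> At each multiple $a$ of $P_0$, every pending transaction that is in no stage joins stage 0 of cohort $a$. This includes transactions released at time $a$.
>
> Stage $i$ of cohort $a$ follows the quarters of $[a,a+P_i)$.
>
> 1. *Start of the second quarter.* A member $T$ with $r(T)>4^i$ is deferred. Every other member asks its destinations to reserve the window of this period. A shard refuses exactly when it has already reserved a longer window containing this one. A member that receives a refusal is *blocked*.
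> 2. *Third quarter.* The remaining members run the planning part with $\theta=4^i$.
> 3. *Window.* They run the execution part. In the last unit, destinations append the outcomes and homes close the decided transactions. These are finalized at time $a+P_i$.
> 4. *Time $a+P_i$.* All deferred members enter stage $i+1$, if the cohort has one. All other unfinalized members are released.

Step 1 takes at most $2\cdot4^i$ units, so it fits in its quarter. Every member of a stage remains pending throughout that stage, a fact that the analysis uses.

### 4.1 Correctness Analysis

**Lemma 4.2 (Safety).** Algorithm 1 follows the rules of the model, so the local chains are serializable.

*Proof.* A window determines its cohort and stage, and the routine uses a state only during a window that the owner has reserved. It therefore suffices to show that distinct windows reserved by one shard are disjoint.

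Any two windows are disjoint or nested. Suppose a level-$i$ window lies inside a reserved level-$i'$ window, with $i'>i$. The longer window is a level-$(i'-1)$ period, so it contains the whole level-$i$ period. It was therefore reserved before the level-$i$ request was sent, and that request is refused. ∎

**Lemma 4.3 (Liveness).** If $j\ge0$ and $\mu(\mathcal T_t)\le4^j$, then all of $\mathcal T_t$ is finalized before time $t+2P_j$.

*Proof.* We first establish three claims.

*(a) No member of $\mathcal T_t$ is deferred in a stage $j$ that ends after $t$.*

Members of $\mathcal T_t$ have reach at most $4^j$, so step 1 does not defer them. Let $A$ be the input of the routine in this stage, and let $A'$ be the prefix of $A$ generated by time $t$. All of $A'$ stays pending until the stage ends. Thus $A'\subseteq\mathcal T_t$ and $\mu(A')\le4^j$. The claim follows from (B2).

*(b) No member of $\mathcal T_t$ is in a stage $i>j$ at any time from $t$ on.*

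Suppose a stage $i>j$ has members at time $t$. They are exactly the transactions deferred in stage $i-1$ of its cohort. This set contains either a transaction of reach greater than $4^{i-1}$ or the whole nonempty set $R$ deferred by the routine. In both cases its cost exceeds $4^{i-1}\ge4^j$. But the set is contained in $\mathcal T_t$, a contradiction. After time $t$, claim (a) prevents members of $\mathcal T_t$ from entering stage $j+1$.

*(c) No reserved window of level $i>j$ meets $[t,t+2P_j)$.*

Suppose $T$ requests such a window. Then $T$ is in stage $i$ at some time from $t$ on, so by (b) it was generated after $t$. The window opens $P_i/2\ge2P_j$ units after the request is sent. It therefore opens after $t+2P_j$, a contradiction.

Now let $a$ be the first multiple of $P_j$ with $a\ge t$. For every earlier cohort, all its stages $i\le j$ end by time $a$. By (b), every member of $\mathcal T_t$ that is still pending at $a$ therefore joins cohort $a$.

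No member is blocked in a stage $i\le j$ of this cohort. Claim (c) excludes blocking by levels above $j$. For $i<i'\le j$, the interval $[a,a+P_i)$ lies in the first quarter of a level-$i'$ period, so it meets no level-$i'$ window.

Hence in each stage $i<j$, every member is finalized or moves on to stage $i+1$. In stage $j$, claim (a) shows that all remaining members of $\mathcal T_t$ are finalized. This happens by time $a+P_j<t+2P_j$. ∎

### 4.2 Performance Analysis

**Theorem 4.4.** Given a batch routine for $\mu$ with constant $\gamma$, Algorithm 1 finalizes $\mathcal T_t$ by time $t+32\gamma\,\mu(\mathcal T_t)$, for every $t$.

*Proof.* Apply Lemma 4.3 with the least admissible $j$. Since $\mu(\mathcal T_t)\ge1$, we have $4^j<4\mu(\mathcal T_t)$. Finally, $2P_j=8\gamma4^j$. ∎

All costs below are polynomially bounded in $s$ and $D$. By claim (b), only $O(\log(sD))$ levels are ever occupied.

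Three of our routines share an admission step. Given positive weights $\omega(T)$ and a number $\beta\ge1$, define
$$\mu_{\omega,\beta}(A)=\max\Big\{\max_{v\in V}\sum_{T\in A:\,v\in Q(T)}\omega(T),\ \ \beta\,d(A)\Big\}.$$

**Lemma 4.5 (Admission).** In $2\theta$ units one can choose $R$ satisfying (B1) and (B2) for $\mu_{\omega,\beta}$. The *admitted* set $A\setminus R$ has total weight at most $2\theta$ at every shard, and reach at most $\theta/\beta$.

*Proof.* A home defers $T$ if $\mu_{\omega,\beta}(\{T\})>\theta$. Otherwise it sends $T$ to its destinations. A destination that receives total weight at most $2\theta$ defers nothing. Any other destination keeps the longest prefix of weight at most $\theta$ and defers the rest. It then replies to the homes. A transaction is admitted if nobody defers it, and the two bounds follow.

Every deferral involves either a singleton of cost greater than $\theta$, or a set of weight greater than $\theta$ at one shard. This gives (B1).

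A prefix of $A$ of cost at most $\theta$ passes the test at the homes. At each destination it induces a prefix of weight at most $\theta$, which is kept. This gives (B2). ∎

## 5 Stateless Scheduler

Here each home acts as the leader of its own transaction. The homes obtain disjoint time intervals by distributed coloring. We use Barenboim's algorithm [5], in the list form recorded in [10, Section 1.3].

**List coloring [5].** Let a graph have maximum degree at most $\Delta$ and distinct identifiers in $[s]$. Suppose each vertex has a list of at least $\Delta+1$ colors from a common palette of size $O(\Delta)$. Then a proper coloring from the lists can be computed deterministically in $O(\Delta^{3/4}\operatorname{polylog}\Delta+\log^*s)$ rounds of communication between neighbors.

The local computation of this algorithm is polynomial in $s$ and $\Delta$. We only need the weaker round bound $O(\Delta^{4/5}+\log^*s)$.

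Let the *length* $p(T)$ be the least power of two that is at least $8r(T)$. An interval of length $p$ is *aligned* if it starts at a multiple of $p$.

> **Algorithm 2: Stateless Batch Routine**
>
> 1. Run admission with $\omega(T)=\kappa\,r(T)$ and $\beta=\log^*s$. Through the destinations, each home learns which admitted transactions conflict with its own.
> 2. Treat the two widths separately, each with a frame $[0,64\theta)$. Process the powers of two $p$ with $8\le p<16\theta/\beta$ in decreasing order:
>    - Each transaction of length $p$ lists the aligned intervals of length $p$ in the frame that avoid the intervals of longer conflicting transactions.
>    - The transactions of length $p$ list-color their conflict graph and announce the chosen intervals to their shorter conflicting neighbors.
> 3. *Execution.* Run the two frames one after the other. In its interval, each home sends the subtransactions, collects the votes and distributes the decision.

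### 5.1 Correctness Analysis

**Lemma 5.1.** Algorithm 2 decides every admitted transaction and gives conflicting transactions disjoint time intervals.

*Proof.* Fix a width. By Lemma 3.2 with $\nu=r$, a transaction and its conflicting neighbors have total reach at most $2\theta$. Their total length is therefore at most $32\theta$. So the conflict graph on the transactions of length $p$ has maximum degree at most $\Delta_p=32\theta/p-1$.

The frame has $64\theta/p=2(\Delta_p+1)$ aligned intervals of length $p$. A longer neighbor $T'$ excludes exactly $p(T')/p$ of them. At least $\Delta_p+1$ intervals remain in each list, so the coloring algorithm applies.

Processing $T$ takes at most $3r(T)+2\le p(T)$ units, which fits in its interval. ∎

### 5.2 Performance Analysis

**Theorem 5.2.** In the stateless model of Section 3, Algorithms 1 and 2 finalize $\mathcal T_t$ within
$$O\big(\kappa\,l(\mathcal T_t)\,d(\mathcal T_t)+d(\mathcal T_t)\log^*s\big)$$
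units after $t$. If all reaches are at most $d$, the competitive ratio is $O(d\kappa+\log^*s)$. The computation per step is polynomial in $s$ and $D$.

*Proof.* Step 1 and the execution take $O(\theta)$ units. Two conflicting transactions of length at most $p$ have homes at distance at most $p/4$. So one coloring round, or one announcement, takes at most $p$ units. Summing over powers of two, step 2 takes
$$\sum_{p<16\theta/\beta}O\Big(p\big((\theta/p)^{4/5}+\log^*s\big)\Big)=O(\theta),$$
since both parts of the sum are geometric.

Thus Algorithm 2 is a batch routine for $\mu_{\omega,\beta}$ with an absolute constant $\gamma$. Also
$$\mu_{\omega,\beta}(A)\le\kappa\,l(A)d(A)+d(A)\log^*s.$$
Apply Theorem 4.4 and (1). ∎

## 6 Stateful Scheduler

### 6.1 Shard Clustering

The parts of a partition of $V$ are called *clusters*. The *diameter* of the partition is the largest distance between two shards in one cluster. A partition *keeps* a set if the set lies in one cluster. In each cluster we fix an arbitrary member as its leader.

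Let $m=\lceil8\ln(2s)\rceil$.

**Lemma 6.1.** For every $\rho>0$ and every integer $N\ge m$, there are $N$ partitions of diameter at most $16\rho\log s$ such that each ball $B(v,\rho)$ is kept by at least $N/4$ of them. They can be found in expected time polynomial in $s$ and $N$.

*Proof.* Mendel and Naor [16, Lemma 3.1] show the following for the polynomial-time random partition of [7] with diameter at most $\Delta$. For $0<\rho\le\Delta/8$, it keeps $B(v,\rho)$ with probability at least
$$\big(|B(v,\Delta/8)|/|B(v,\Delta)|\big)^{16\rho/\Delta}.$$
For $\Delta=16\rho\log s$, this is at least $1/2$.

Draw $N$ independent partitions. By Hoeffding's inequality, a given ball is kept fewer than $N/4$ times with probability at most $e^{-N/8}\le1/(2s)$. Repeat until all $s$ balls succeed. ∎

A transaction needs only its destinations in one cluster, not a whole ball. For fixed $k$, this can be achieved with $o(\log s)$ partitions. The idea is to let different shards follow different partitions at the same time.

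**Lemma 6.2.** Fix $k\ge2$. There is a number $M=O_k(\log^{1-1/k}s\cdot\log\log s)$ with the following property. For every $\rho>0$, there are $M$ partitions of diameter at most $16(k+1)\rho\log s$ such that every set of at most $k$ shards with diameter at most $\rho$ is kept by one of them. They can be found in expected polynomial time.

*Proof.* Let $q=\lceil m^{1/k}\rceil$ and $b=8kq$. Consider the rooted tree whose leaves are the strings in $[q]\times[b]^{k-1}$ and whose nodes are their initial segments. It has at least $m$ leaves. Using Lemma 6.1 with radius $(k+1)\rho$, attach a partition $\Pi_c$ to each leaf $c$. We say that a leaf keeps a set if its partition does.

For $0\le j\le k$, put
$$\rho_j=(k+1-j)\rho,\qquad \phi_j=\frac14-\frac{j}{8k}.$$

*Rich nodes.* A node $\pi$ of depth $j$ is *rich at $v$* if at least a $\phi_j$ fraction of the leaves below it keep $B(v,\rho_j)$. The root is rich at every shard.

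A child of $\pi$ is *eligible for $v$* if at least a $\phi_{j+1}$ fraction of the leaves below that child keep the same ball $B(v,\rho_j)$. Two facts hold.

1. A child eligible for $v$ is rich at every $u$ with $w(u,v)\le\rho$. This is because $B(u,\rho_{j+1})\subseteq B(v,\rho_j)$.
2. If an internal node is rich at $v$, at least a $1/(8k)$ fraction of its children are eligible for $v$. Otherwise the fraction of its leaves that keep $B(v,\rho_j)$ would be less than $1/(8k)+\phi_{j+1}=\phi_j$.

*Choices.* For each shard $v$ and each internal node $\pi$ rich at $v$, choose an eligible child $f_v(\pi)$. We require that nodes of equal depth that differ only in their first symbol be extended by different symbols. A greedy choice achieves this. Each such group has at most $q$ nodes, and by fact 2 each rich internal node other than the root has at least $b/(8k)=q$ eligible children.

Say that $v$ *claims* every leaf at or below one of its chosen nodes $f_v(\pi)$. For $y\in[b]^{k-1}$, let
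$$L_v(y)=\{x\in[q]:v\text{ claims }(x,y)\}.$$
The choice at the root contributes one element to $L_v(y)$. By the requirement above, the choices at each depth $1,\dots,k-1$ contribute at most one. Hence $|L_v(y)|\le k$.

*A common leaf.* Let $Q=\{v_1,\dots,v_k\}$ have diameter at most $\rho$, with repetitions allowed. Start from the root $\pi_0$ and set $\pi_j=f_{v_j}(\pi_{j-1})$. By fact 1, each $\pi_j$ is rich at every member of $Q$, so the sequence is well defined.

Every member of $Q$ claims the leaf $\pi_k=(x,y)$. This leaf is rich at $v_1$ and $\phi_k>0$, so it keeps $B(v_1,\rho)\supseteq Q$.

*Isolating the common leaf.* Choose a family $\mathcal S$ of subsets of $[q]$ with the following property. Whenever $x\in[q]$, $Y\subseteq[q]\setminus\{x\}$ and $|Y|\le k^2$, some $S\in\mathcal S$ contains $x$ and avoids $Y$.

A uniformly random subset serves a given pair $(x,Y)$ with probability at least $2^{-k^2-1}$. There are at most $q(q+1)^{k^2}$ pairs. So $O_k(\log q)$ random subsets suffice with probability at least $1/2$, and the property can be checked in polynomial time.

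*The partitions.* For each $y\in[b]^{k-1}$ and $S\in\mathcal S$, form one partition. A shard $v$ *selects* $x$ if $L_v(y)\cap S=\{x\}$. Two shards are placed together if they select the same $x$ and lie in the same cluster of $\Pi_{(x,y)}$. Shards that select nothing are singletons.

The diameter bound is inherited from the partitions $\Pi_c$. The number of partitions is
$$M=b^{k-1}|\mathcal S|=O_k(m^{1-1/k}\log m).$$

Finally, take $Q$ and its common leaf $(x,y)$. The set $Y=\bigcup_{v\in Q}L_v(y)\setminus\{x\}$ has at most $k^2$ elements. Choose $S\in\mathcal S$ that contains $x$ and avoids $Y$. In the partition for $(y,S)$, all members of $Q$ select $x$, so this partition keeps $Q$. ∎

### 6.2 Stateful Multi-Leader Scheduler

Both polynomial-time routines use admission as their planning part and the following sweep as their execution part.

> **Algorithm 3: Stateful Sweep**
>
> The input is a set of transactions, a list of partitions and an integer $z$. For each partition in turn, all its clusters do the following in parallel, on a common timetable.
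>
> 1. Every undecided transaction whose destinations all lie in the cluster is sent by its home to the leader.
> 2. The leader requests and receives the states that these transactions access.
> 3. In each of $z$ time units, the leader decides a maximal conflict-free set of its undecided transactions.
> 4. The leader returns the states and reports the outcomes to the homes.

#### 6.2.1 Correctness Analysis

**Lemma 6.3.** Suppose all reaches are at most $\delta$ and all partitions have diameter at most $\sigma\delta$, where $\sigma\ge1$. Then Algorithm 3 follows the stateful rules and needs at most $z+6\sigma\delta$ units per partition. It decides every $T$ such that $Q(T)$ is kept by $a$ partitions and $T$ has fewer than $az$ conflicting transactions in the input.

*Proof.* The clusters of a partition are disjoint, and all states return before the next partition starts. So no shard has two loans outstanding. Each of steps 1, 2 and 4 takes at most $2\sigma\delta$ units.

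Suppose $T$ is never decided. Then it is available to a leader in $az$ time units. By maximality, a conflicting transaction is decided in each of them. These $az$ transactions are distinct, a contradiction. ∎

Each conflicting transaction thus delays $T$ only once during the entire sweep. This is why the number of partitions need not multiply $\kappa$.

#### 6.2.2 Performance Analysis

**Theorem 6.4.** In the stateful model of Section 3, there is a polynomial-time scheduler that finalizes $\mathcal T_t$ within
$$O\big(\kappa\,l(\mathcal T_t)+d(\mathcal T_t)\log^2s\big)$$
units after $t$. Its competitive ratio is $O(\kappa+\log^2s)$.

*Proof.* Run admission with $\omega\equiv\kappa$ and $\beta=\log^2s$, and put $\delta=\theta/\beta$. If $\delta<1$, nothing is admitted and the execution is empty.

Otherwise take the $m$ partitions of Lemma 6.1 for radius $2\delta$, so that $\sigma=32\log s$. Each admitted destination set is kept by at least $m/4$ of them. Run one sweep for each width, with $z=\lceil8\theta/m\rceil$.

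By Lemma 3.2 with $\nu\equiv1$, each transaction has fewer than $2\theta\le mz/4$ conflicts in its sweep. By Lemma 6.3, all admitted transactions are decided. The two sweeps take at most
$$2m(z+6\sigma\delta)=O(\theta+\log s+\delta\log^2s)=O(\theta)$$
units.

This is a batch routine for the cost $\max\{\kappa\,l(A),\,d(A)\log^2s\}$. Apply Theorem 4.4 and (1). ∎

**Theorem 6.5.** For every fixed $k\ge2$, the stateful model of Section 3 has a polynomial-time scheduler with competitive ratio $O(\log^{2-1/k}s\cdot\log\log s)$. The hidden constant depends on $k$.

*Proof.* Let $M$ be as in Lemma 6.2, and let $\sigma=32(k+1)\log s$. Run admission with $\omega\equiv kM$ and $\beta=M\sigma$, and put $\delta=\theta/\beta$. As before, we may assume $\delta\ge1$.

Each shard is accessed by at most $2\theta/(kM)$ admitted transactions. So each admitted transaction has fewer than $2\theta/M$ conflicts.

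Sweep the partitions of Lemma 6.2 for $\rho=2\delta$, with $z=\lceil2\theta/M\rceil$. Every admitted destination set is kept at least once. By Lemma 6.3, all admitted transactions are decided within
$$M(z+6\sigma\delta)\le 2\theta+M+6\theta\le9\theta$$
units.

This is a batch routine for the cost $\max\{kM\,l(A),\,M\sigma\,d(A)\}$. By (1), that cost is at most $M\sigma\,\tau^*(A)$. Theorem 4.4 gives ratio $O(M\sigma)$, which is the claimed bound. ∎

### 6.3 Stateful Scheduler with Unrestricted Computation

In Algorithm 3, states travel across a cluster once per partition, so the number of partitions multiplies their diameter. We can add these two quantities instead by using the clusters only for planning.

> **Algorithm 4: Stateful Batch Routine with Exact Planning**
>
> Let $\tau=\theta/\log s$. Take the $m$ partitions of Lemma 6.1 for radius $2\tau$.
>
> 1. Defer every $T$ with $r(T)>\tau$. For every other $T$, find the first partition that keeps $Q(T)$, and send $T$ to the leader of the cluster containing $Q(T)$.
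> 2. A cluster leader splits the set it receives into the longest prefix $X$ with $\tau^*(X)\le\tau$ and the remainder $Y$. If $\tau^*(Y)>\tau$, it defers $Y$ and plans an optimal schedule for $X$. Otherwise it plans an optimal schedule for $X$ followed by one for $Y$.
> 3. The cluster leader informs the homes and sends the plan to all shards that take part in it.
> 4. *Execution.* The partitions take turns, each for $2\lfloor\tau\rfloor$ units. The plans of one partition run in parallel. Appending and closing are left to Algorithm 1.

Steps 1–3 run for all partitions simultaneously. Step 2 is a finite exhaustive search, with $\tau^*(\emptyset)=0$.

**Theorem 6.6.** With unrestricted local computation, Algorithms 1 and 4 have competitive ratio $O(\log s)$ in the stateful model of Section 3, for every $k$.

*Proof.* We show that Algorithm 4 is a batch routine for $\mu(A)=\tau^*(A)\log s$.

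Each singleton deferred in step 1, and each deferred set $Y$, has optimum greater than $\tau$. This gives (B1). A prefix $A'$ with $\tau^*(A')\le\tau$ passes step 1. In each cluster it induces a prefix of optimum at most $\tau$, which is contained in $X$. This gives (B2).

We may assume that an optimal schedule has no loan that serves no transaction. A plan then borrows only states from its own cluster and returns them before it ends. Plans of the same partition therefore use disjoint states, and the execution follows the stateful rules.

Clusters have diameter at most $32\theta$. Every participant of a plan is within distance $\tau$ of its cluster, so planning takes $O(\theta)$ units. Execution takes at most $2m\tau=O(\theta)$ units. Theorem 4.4 completes the proof. ∎

## 7 Lower Bound

A scheduler is *distributed* if the actions of a shard depend only on $G_s$, the parameters, the clock, random bits, its own transactions and the messages it has received. The random bits may be shared, and computation is unrestricted.

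**Theorem 7.1.** For every sufficiently large $s$ and every integer $d\ge1$, there is a graph of $s$ shards with the following property. In either model of Section 3, every distributed scheduler has an input with $k=2$ and reach $d$ on which its expected ratio at time 0 is
$$\Omega\big(\min\{d,\ \log s/\log\log s\}\big).$$

*Proof.* Erdős and Sachs [9] showed that for all $\Delta,g\ge3$ there is a $\Delta$-regular graph of girth at least $g$ on at most $4\Delta^g$ vertices. Let $p$ be the largest integer with $4(p+1)(2p)^{2p+3}\le s$. Then $p=\Theta(\log s/\log\log s)$. Take a connected $2p$-regular graph $H$ of girth at least $2p+3$, with $N\le4(2p)^{2p+3}$ vertices and $pN$ edges.

Subdivide each edge $e$ by a midpoint $h_e$, and give both halves length $d$. The vertices and midpoints are the shards, with shortest-path distances. Attach idle leaves to bring their number to $s$.

Let $T_e$ have home $h_e$ and the two endpoints of $e$ as destinations. Let $F$ be the input in which all the $T_e$ are generated at time 0.

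*Increasing trails cause delay.* Fix the random bits and run the scheduler on $F$. Let $T_e$ be decided at shard $c_e$ at time $y_e$, with $y_e=\infty$ if it is never decided.

A leader must first receive the transaction, so $y_e\ge w(h_e,c_e)$. If $e$ and $e'$ share an endpoint and both are decided, their decision times differ. If $y_e<y_{e'}$, the loan rules and the triangle inequality give
$$y_{e'}\ge y_e+w(c_e,c_{e'}).$$

Order the edges by $y_e$, breaking ties arbitrarily. Call $e$ *late* if it is the last edge of an increasing trail $e_1,\dots,e_{p+1}=e$. By the girth condition, such a trail is a shortest path.

Let $v$ be an endpoint of a late edge $e$. If $T_e$ is decided at all, summing the inequalities above shows that its outcome reaches $v$ no earlier than
$$y_e+w(c_e,v)\ge w(h_{e_1},v)\ge(2p-1)d=:t_0.$$

*At least half of the edges are late.* Put one token on each vertex of $H$. Process the edges in order, swapping the two tokens at the ends of each edge. Every token follows an increasing trail.

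There are $2pN$ moves in total, and at most $pN$ of them are among the first $p$ moves of a token. So at least $pN$ moves cross late edges. Each edge accounts for two moves, so at least $pN/2$ edges are late.

Averaging over the random bits, some fixed edge $e$ is late with probability at least $1/2$. Fix an endpoint $v$ of $e$.

*An indistinguishable input.* Let $F'\subseteq F$ consist of the transactions whose homes are within distance $t_0$ of $v$. It contains $T_e$. For the same random bits, $v$ has the same history up to time $t_0$ under $F$ and $F'$, because the inputs differ only at distance greater than $t_0$. So on $F'$, with probability at least $1/2$, the transaction $T_e$ is not finalized before $t_0$.

*The optimum for $F'$.* Every edge of $F'$ has an endpoint within $p-1$ hops of $v$. By the girth condition, these edges form a tree, which we root at $v$.

Use two phases. In the first, each vertex of even depth leads the transactions on the edges to its children. It collects their states or votes in parallel, decides at most $2p$ transactions one after another, and replies. These stars are vertex-disjoint, so the phase takes $O(d+p)$ units in either model. The second phase does the same for the vertices of odd depth.

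Thus $\tau^*(F')=O(d+p)$. The expected ratio is $\Omega(pd/(d+p))=\Omega(\min\{d,p\})$. ∎

## 8 Conclusion

For synchronous sharded systems with a common clock and known $G_s$ and $k$, we improved both multi-leader bounds of [1]. The stateless ratio drops to $O(d\kappa+\log^*s)$. The polynomial-time stateful ratio drops to $O(\kappa+\log^2s)$, and to $O(\log^{2-1/k}s\cdot\log\log s)$ for fixed $k\ge2$. With unrestricted computation, the best stateful ratio for $k\ge2$ lies between $\Omega(\log s/\log\log s)$ and $O(\log s)$.

It remains open whether ratio $O(\kappa+\log s)$ is attainable in polynomial time, and whether the factor $\log\log s$ between the last two bounds can be removed.
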